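\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\def\me{\mathrm e}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\bbR{\mathbb R}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
{\Large A Short Proof of Doubly Robust Inference\\[.05in]
for Regularized Calibrated Estimation}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Consider a scalar parameter estimated from a doubly robust estimating function, with two
high-dimensional working models fitted by the two-step algorithm of Ghosh and Tan. Their main
theorem states that Wald confidence intervals are valid when one of the models is correct and the
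sparsity $s$ satisfies $s\log(\me p)=o(n^{1/2})$. We give a short proof for the same estimator
under the same sparsity condition. The difficulty is that each Lasso loss depends on earlier
estimates from the same sample. We remove this dependence one observation at a time, and then work
on the unit $L_1$ ball, where the penalty dominates the remaining sampling errors. The only
concentration tool is Bernstein's inequality.

\paragraph{Key words and phrases.}
Calibrated estimation; Compatibility condition; Double robustness; Lasso; Model misspecification.

\section{Introduction}

A doubly robust estimator remains consistent when one of its two working models is wrong. Its usual
confidence interval need not remain valid, because the fitted nuisance parameters then have a
first-order effect on the estimator. In high dimensions this effect can exceed $n^{-1/2}$.
\citet{GT}, referred to as GT, showed how to remove it for a general doubly robust estimating
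function. Starting from initial estimates, they refit the two models in turn by the Lasso, with
losses whose gradients are derivatives of the estimating function.

In this article we reprove their main result, Proposition~3. (Numbering and comments refer to the
arXiv version of September 2020.) The original proof has thirteen lemmas, ten of which analyze one
Lasso step. We replace those ten by one application of Bernstein's inequality and a one-page
argument. Let $\xi$ be the vector of $p$ regressors, and let $r=\{\log(\me p)/n\}^{1/2}$. The proof
rests on three observations.
\begin{itemize}
\item For each observation, the directional derivative of the loss is bounded below by a quadratic
whose coefficients do not involve the earlier estimates, minus a multiple of their squared error.
The earlier estimates therefore contribute only an additive term.

\item By convexity, the error vector $v$ can be shrunk into the unit $L_1$ ball. There the sampling
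error of a quadratic form, of order $r\|v\|_1^2$, is no larger than that of a linear form, of order
$r\|v\|_1$. The penalty absorbs both.

\item The single quantity $\rho(v)=E\{(v^\T\xi)^2\}+r\|v\|_1$ measures the input of a Lasso step,
measures its output, and bounds the remainder in the final expansion.
\end{itemize}
As a result, we need no empirical compatibility condition, no comparison of a Bregman divergence
with a quadratic form, and no inversion of a nonlinear inequality in two cases. The numerical side
conditions attached to those steps also disappear. A few conventions that GT use without listing
them are stated explicitly here; see Remarks~\ref{rem:ass} and~\ref{rem:conv}.

\vspace{.1in}
{\bf Related work.}
The algorithm, the main result and the population argument in Proposition~\ref{pro:cal} are due to
GT, and our final Taylor expansion follows theirs. Related estimating equations were studied in
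fixed dimension by \citet{VV}. The analysis in GT extends \citet{TanA,TanB}. In particular, the idea
of controlling an estimated loss through weighted squared prediction errors is already in
\citet{TanA} and GT, where it leads to an inequality that must be inverted. Later work such as
\citet{TWT} retains side conditions of the same type. \citet{SRR} use cross fitting, and so treat a
different estimator, for a class of bilinear influence functions.

The individual devices in our proof have precedents in Lasso theory. Localization by convexity is
standard \citep{vdG,BvdG,HZ}. For estimators constrained to an $L_1$ ball, \citet{LW} and
\citet{EvdG} absorb a term quadratic in the $L_1$ norm into the penalty, and the latter require
curvature only of the population risk. Our treatment of the variance estimator is the classical one
\citep[Lemma~4.3]{NM}. What we add is the combination of these devices with the pointwise bound and
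the error measure $\rho$. No result from these papers is used without proof.

\section{Double robustness and calibration}

\subsection{Doubly robust estimation}

Let $U_1,\ldots,U_n$ be independent copies of a data vector $U$ that contains covariates $X$. Write
$\tilde E$ for the sample average and $E$ for the expectation over $U$, with any estimated arguments
held fixed. Two unknown functions are modeled as
\[
g(x;\alpha)=\psi_g\{\alpha^\T\xi(x)\},\qquad f(x;\gamma)=\psi_f\{\gamma^\T\xi(x)\},
\]
where $\xi=\xi(X)\in\bbR^p$. We call these model $g$ and model $f$. If a model is correct, its true
coefficient is denoted by $\alpha^*$ or $\gamma^*$. The parameter of interest lies in an interval
$\Theta$ and has true value $\theta^*$.

The estimating function $\tau\{U;\theta,g(X;\alpha),f(X;\gamma)\}$ is abbreviated as
$\tau(\theta,\alpha,\gamma)$. Given $U$, it is a function of three scalars: $\theta$,
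$\eta_g=\alpha^\T\xi$ and $\eta_f=\gamma^\T\xi$. Subscripts $\theta,g,f$ denote partial derivatives
in these scalars, and all derivatives that appear are continuous. Double robustness gives
$E\tau(\theta^*,\alpha^*,\gamma)=0$ for all $\gamma$ if model $g$ is correct, and
$E\tau(\theta^*,\alpha,\gamma^*)=0$ for all $\alpha$ if model $f$ is correct. As in GT,
differentiation under the expectation is taken to be valid. Hence
\begin{align}
E\{\xi\,\tau_f(\theta^*,\alpha^*,\gamma)\}&=0\quad\text{for all $\gamma$, if model $g$ is correct},
\label{eq:dr1}\\
E\{\xi\,\tau_g(\theta^*,\alpha,\gamma^*)\}&=0\quad\text{for all $\alpha$, if model $f$ is correct}.
\label{eq:dr2}
\end{align}

\subsection{Calibrated estimation}

Calibrated estimation uses the left sides of (\ref{eq:dr1})--(\ref{eq:dr2}) as gradients of expected
losses.

\begin{ass}\label{ass:convex}
There are losses $\ell_1(\theta,\alpha,\gamma)$ and $\ell_2(\theta,\alpha,\gamma)$, depending on
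$U$, with $\partial\ell_1/\partial\alpha=\xi\tau_f$ and $\partial\ell_2/\partial\gamma=\xi\tau_g$.
They are convex in $\alpha$ and $\gamma$ respectively, that is, $\tau_{gf}\ge0$, and their
expectations are strictly convex in these arguments.
\end{ass}

For instance, the partially linear model has $\tau=(Y-\theta Z-\eta_g)\{Z-\psi_f(\eta_f)\}$, for
which $\tau_{gf}=\psi_f'(\eta_f)$.

Given an initial target value $\bar\alpha_1$, define $\bar\gamma_2$ and then $\bar\alpha_2$ by
\begin{equation}
E\{\xi\,\tau_g(\theta^*,\bar\alpha_1,\bar\gamma_2)\}=0,\qquad
E\{\xi\,\tau_f(\theta^*,\bar\alpha_2,\bar\gamma_2)\}=0.\label{eq:target}
\end{equation}
Each solution is unique by strict convexity. A bar on $\tau$ or on one of its derivatives indicates
evaluation at $(\theta^*,\bar\alpha_2,\bar\gamma_2)$.

\begin{pro}[GT, Proposition 2]\label{pro:cal}
Suppose that Assumption~\ref{ass:convex} holds. If model $g$ is correct and $\bar\alpha_1=\alpha^*$,
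or if model $f$ is correct, then $E(\xi\bar\tau_f)=E(\xi\bar\tau_g)=0$.
\end{pro}

\begin{proof}
The first equation is part of (\ref{eq:target}). If model $g$ is correct, then (\ref{eq:dr1}) and
uniqueness give $\bar\alpha_2=\alpha^*=\bar\alpha_1$, so the second is also part of
(\ref{eq:target}). If model $f$ is correct, then (\ref{eq:dr2}) at $\bar\alpha_1$ gives
$\bar\gamma_2=\gamma^*$, and (\ref{eq:dr2}) at $\bar\alpha_2$ gives the second equation.
\end{proof}

\section{Regularized calibrated estimation}

\subsection{Two-step algorithm}

The first step of the algorithm of GT supplies initial estimators $(\hat\theta_1,\hat\alpha_1)$,
typically from Lasso likelihood fits. Only their rates of convergence matter below. The second step
computes, from the same sample,
\begin{align*}
\hat\gamma_2&\in\mathop{\rm argmin}_\gamma\,
\bigl\{\tilde E\ell_2(\hat\theta_1,\hat\alpha_1,\gamma)+A_1r_0\|\gamma\|_1\bigr\},\\
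\hat\alpha_2&\in\mathop{\rm argmin}_\alpha\,
\bigl\{\tilde E\ell_1(\hat\theta_1,\alpha,\hat\gamma_2)+A_2r_0\|\alpha\|_1\bigr\},
\end{align*}
and a root $\hat\theta_2\in\Theta$ of $\tilde E\tau(\theta,\hat\alpha_2,\hat\gamma_2)=0$. Here
$r_0=\{\log(\me p)/n\}^{1/2}$, and $A_1,A_2$ are sufficiently large constants. Any choice among the
minimizers and roots is allowed.

\subsection{Theoretical analysis}

We state the main result first, followed by its assumptions and the two theorems behind it. All
proofs are in the Supplement. Put $s=M_0+|S_{\bar\alpha_2}|+|S_{\bar\gamma_2}|$, where $S_b$ is the
support of a vector $b$ and $M_0$ measures the initial error in Assumption~\ref{ass:basic}. Define
\[
H=E(\bar\tau_\theta),\qquad V=\frac{{\rm var}(\bar\tau)}{H^2},\qquad
\hat V=\frac{\tilde E\tau^2(\hat\theta_2,\hat\alpha_2,\hat\gamma_2)}
{\{\tilde E\tau_\theta(\hat\theta_2,\hat\alpha_2,\hat\gamma_2)\}^2}.
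\]

\begin{pro}[GT, Proposition 3]\label{pro:main}
Suppose that Assumptions~\ref{ass:convex}--\ref{ass:theta} hold and $s\log(\me p)=o(n^{1/2})$. If
model $g$ or model $f$ is correct, then
\begin{equation}
\hat\theta_2-\theta^*=-H^{-1}\tilde E(\bar\tau)+o_p(n^{-1/2}).\label{eq:main}
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] $n^{1/2}(\hat\theta_2-\theta^*)$ converges in distribution to ${\rm N}(0,V)$. If $V$
varies with $n$, this holds with the limit of $V$ along any subsequence on which $V$ converges.
\item[(ii)] $\hat V-V=o_p(1)$.
\item[(iii)] If $V$ is bounded away from zero, the interval
$\hat\theta_2\pm\Phi^{-1}(1-c/2)(\hat V/n)^{1/2}$ covers $\theta^*$ with probability tending to
$1-c$, where $\Phi$ is the standard normal distribution function.
\end{itemize}
\end{pro}

The dimension $p$, the law of $U$, the nuisance targets and $M_0$ may depend on $n$. Constants do
not. We call $W$ sub-exponential if $E\exp(|W|/K)\le2$ for a constant $K$. The symbols $\wedge$ and
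$\vee$ denote minimum and maximum.

\begin{ass}\label{ass:basic}
The regressors and initial estimators satisfy the following.
\begin{itemize}
\item[(i)] $\|\xi\|_\infty\le C_0$ for a constant $C_0$.
\item[(ii)] $\bar\alpha_1=\alpha^*$ if model $g$ is correct. For some $M_0\ge1$,
\[
(\hat\theta_1-\theta^*)^2+\tilde E[\{(\hat\alpha_1-\bar\alpha_1)^\T\xi\}^2]
+r_0\|\hat\alpha_1-\bar\alpha_1\|_1=O_p(M_0r_0^2).
\]
\end{itemize}
\end{ass}

\begin{ass}\label{ass:gamma}
For a constant $c_1\in(0,1]$, let
$\mathcal N_1=\{(\theta,\alpha):|\theta-\theta^*|\vee\|\alpha-\bar\alpha_1\|_1\le c_1\}$. Put
$S=S_{\bar\gamma_2}$ and
\[
\varepsilon=\tau_g(\theta^*,\bar\alpha_1,\bar\gamma_2),\quad
w=\tau_{gf}(\theta^*,\bar\alpha_1,\bar\gamma_2),\quad
T=\sup_{\mathcal N_1}\,(|\tau_{g\theta}|+|\tau_{gg}|)(\theta,\alpha,\bar\gamma_2).
\]
The following hold for positive constants $C_1,c_2,\nu,\kappa$ and a constant $\mu>1$.
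\begin{itemize}
\item[(i)] $\varepsilon$, $w$ and $T$ are sub-exponential, $E(T|X)\le C_1$, and $E(w|X)\ge c_2$.
\item[(ii)] $\nu^2\|v_S\|_1^2\le|S|\,E\{w(v^\T\xi)^2\}$ whenever $\|v\|_1\le(1+\mu)\|v_S\|_1$.
\item[(iii)] $\tau_{gf}(\theta,\alpha,\gamma)\ge\kappa w$ whenever $(\theta,\alpha)\in\mathcal N_1$
and $\|\gamma-\bar\gamma_2\|_1\le1$.
\end{itemize}
\end{ass}

For a given $r\in[r_0,1]$, we measure errors by
\[
\rho(v)=E\{(v^\T\xi)^2\}+r\|v\|_1 .
\]
The next theorem holds for all values of $(\theta,\alpha)$ at once, so estimates from the same
sample may be substituted for them.

\begin{thm}\label{thm:lasso}
Suppose that Assumptions~\ref{ass:convex}, \ref{ass:basic}(i) and~\ref{ass:gamma} hold. For each
sufficiently large constant $A$ there is a constant $C$ such that, for any $r\in[r_0,1]$, the
following holds with probability at least $1-3\me^{-nr^2}$. For every
$(\theta,\alpha)\in\mathcal N_1$, every minimizer $\hat\gamma$ of
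$\tilde E\ell_2(\theta,\alpha,\gamma)+Ar\|\gamma\|_1$ satisfies
\begin{equation}
\rho(\hat\gamma-\bar\gamma_2)\wedge r\le
C\bigl\{|S|r^2+(\theta-\theta^*)^2+\rho(\alpha-\bar\alpha_1)\bigr\}.\label{eq:lasso}
\end{equation}
\end{thm}

Since $\rho$ appears on both sides of (\ref{eq:lasso}), the theorem can be applied a second time to
its own output.

\begin{ass}\label{ass:alpha}
Assumption~\ref{ass:gamma} also holds with the two models interchanged. Thus $\mathcal N_1$ is a
neighborhood of $(\theta^*,\bar\gamma_2)$, $S=S_{\bar\alpha_2}$, $\varepsilon=\bar\tau_f$,
$w=\bar\tau_{gf}$, $T=\sup_{\mathcal N_1}(|\tau_{f\theta}|+|\tau_{ff}|)(\theta,\bar\alpha_2,\gamma)$,
and (iii) is required for $(\theta,\gamma)\in\mathcal N_1$ and $\|\alpha-\bar\alpha_2\|_1\le1$.
\end{ass}

\begin{cor}\label{cor:rate}
Suppose that Assumptions~\ref{ass:convex}--\ref{ass:alpha} hold and $sr_0=o(1)$. Then, with $r=r_0$,
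\[
\rho(\hat\gamma_2-\bar\gamma_2)+\rho(\hat\alpha_2-\bar\alpha_2)=O_p(sr_0^2).
\]
\end{cor}

\begin{rem}\label{rem:ass}
Assumption~\ref{ass:basic} follows from GT's Assumption 2(i),(iv), and
Assumption~\ref{ass:gamma}(i)--(ii) from their 2(ii)--(iii) and 3(i)--(ii).
Assumption~\ref{ass:gamma}(iii), with $\kappa=\me^{-C_2(1+2C_0)}$, follows from their 3(iii), which
is the bound
\[
\tau_{gf}(\theta,\alpha,\gamma)\ge
w\exp\bigl[-C_2\{|\theta-\theta^*|+|(\alpha-\bar\alpha_1)^\T\xi|+|(\gamma-\bar\gamma_2)^\T\xi|\}\bigr].
\]
That bound is misprinted with ``$\le$''; their Lemma S8 uses it as displayed here.
Assumption~\ref{ass:alpha} corresponds in the same way to their Assumptions 4--5. Their side
conditions 3(iv) are not needed. Convexity of the sample loss, which we put in
Assumption~\ref{ass:convex}, is asserted by GT before their Theorem~1 and used in their Lemma S8.
Our definition of sub-exponential variables amounts to their centered moment condition with a
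bounded mean, which is how their Lemmas S1--S2 use it.
\end{rem}

\begin{rem}
Taking $r=\{\log(p/\epsilon)/n\}^{1/2}$ with $\epsilon\le\me^{-1}$ makes the exceptional probability
in Theorem~\ref{thm:lasso} at most $3\epsilon$. When $sr$ is below a suitable constant, this also
gives finite-sample $L_1$ and prediction bounds of the same orders as in GT. We do not try to match
their numerical constants, which play no role in Proposition~\ref{pro:main}.
\end{rem}

We turn to $\hat\theta_2$. The next assumption collects what we use of GT's Assumptions 6--7. Put
$m(\theta)=E\tau(\theta,\bar\alpha_2,\bar\gamma_2)$, and let $\mathcal N(\theta_0,\delta)$ be the
set of $(\theta,\alpha,\gamma)$ with $\theta\in\Theta$ and
$|\theta-\theta_0|\vee\|\alpha-\bar\alpha_2\|_1\vee\|\gamma-\bar\gamma_2\|_1\le\delta$.

\begin{ass}\label{ass:theta}
The following hold for positive constants $c_3$ and $C_3$, under conventions (C1)--(C2) below.
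\begin{itemize}
\item[(i)] $m(\theta^*)=0$, $\inf_{|\theta-\theta^*|\ge\delta}|m(\theta)|>0$ for each $\delta>0$,
and $|H|>0$.
\item[(ii)] The following three variables are integrable:
\[
\sup_{\theta\in\Theta}|\tau(\theta,\bar\alpha_2,\bar\gamma_2)|,\qquad
F=\sup_{\theta_0\in\Theta}\ \sup_{\mathcal N(\theta_0,c_3)}(|\tau_g|+|\tau_f|),\qquad
\sup_{\mathcal N(\theta^*,c_3)}(\tau^2+|\tau_\theta|).
\]
\item[(iii)] $\bar\tau_g$, $\bar\tau_f$ and
$T'=\sup_{\mathcal N(\theta^*,c_3)}(|\tau_{gg}|+|\tau_{gf}|+|\tau_{ff}|)$ are sub-exponential, and
$E(T'|X)\le C_3$.
\end{itemize}
\end{ass}

GT write these conditions as for a fixed distribution, and then invoke classical limit theorems and
a standard consistency argument. The two conventions spell out what those steps presuppose.
\begin{itemize}
\item[(C1)] The conditions hold uniformly in $n$. The positive quantities in (i) are bounded away
from zero, and the variables in (ii) are uniformly integrable. Continuity is also uniform: if
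$\delta_n\to0$, then
\[
\omega_h(\theta_0,\delta_n):=\sup_{\mathcal N(\theta_0,\delta_n)}
|h(\theta,\alpha,\gamma)-h(\theta_0,\bar\alpha_2,\bar\gamma_2)|=o_p(1)
\]
for $h=\tau$ at each $\theta_0\in\Theta$, and for $h=\tau_\theta$ at $\theta_0=\theta^*$.
\item[(C2)] $\Theta$ is compact or, more generally (Lemma~\ref{lem:ulln}), the law of large numbers
holds uniformly in the scalar $\theta$:
\begin{equation}
\sup_{\theta\in\Theta}|\tilde E\tau(\theta,\bar\alpha_2,\bar\gamma_2)-m(\theta)|=o_p(1).
\label{eq:ulln}
\end{equation}
\end{itemize}
The continuity in (C1) concerns only three scalars, since $\eta_g$ and $\eta_f$ move by at most
$C_0\delta_n$. It is automatic if $\tau$ and $\tau_\theta$ are fixed continuous functions of
$(Y,Z,\theta,\eta_g,\eta_f)$, as in the examples of GT, and
$(Y,Z,\bar\alpha_2^\T\xi,\bar\gamma_2^\T\xi)$ is bounded in probability.

\begin{thm}\label{thm:theta}
Suppose that Assumptions~\ref{ass:convex}--\ref{ass:theta} hold and $sr_0=o(1)$. If model $g$ or
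model $f$ is correct, then $\hat V-V=o_p(1)$ and
\[
\hat\theta_2-\theta^*=-\{H^{-1}+o_p(1)\}\,\tilde E(\bar\tau)+O_p(sr_0^2).
\]
\end{thm}

\begin{rem}\label{rem:conv}
Proposition~\ref{pro:main} is false if either convention is simply dropped. Let $Y,Z,D,X$ be
independent, with $Y,Z,D$ standard normal, and take
\[
\tau=(Y-\eta_g)(Z-\eta_f)-\tanh\theta+\phi(\theta),
\]
so that all true values are zero for the following choices of $\phi$. For (C1), take
$\Theta=[-1,1]$ and $\phi(\theta)=\sin(n^{1/2}\theta)/(2n^{1/2})$. Then $t=n^{1/2}\hat\theta_2$
satisfies $t-(\sin t)/2=n^{1/2}\tilde E(YZ)+o_p(1)$, which contradicts (\ref{eq:main}). For (C2),
take $\Theta=\bbR$ and $\phi(\theta)=2\sin(\theta D)$. By Kronecker's approximation theorem,
$\tilde E\phi(\theta)$ almost surely has upper limit $2$ and lower limit $-2$ as $\theta\to\infty$.
The estimating equation then has arbitrarily large roots with probability tending to one.
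\end{rem}

\section{Conclusion}

The validity of the confidence intervals of GT reduces to inequality (\ref{eq:lasso}), applied
twice, and a Taylor expansion controlled by the same error measure. The argument uses convexity of
the losses globally, but their curvature only on an $L_1$ ball of fixed radius. It adds the errors
from the two models rather than multiplying them. It therefore does not address rate double
robustness, in which the sparsity of one model compensates for that of the other \citep{SRR}.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelem}{S\arabic{lem}}

\begin{center}
{\Large Supplementary Material}
\end{center}

\section{Technical details}

Sections~\ref{sec:prob}--\ref{sec:theta} contain the complete proof when $p\to\infty$.
Section~\ref{sec:fixed} removes this restriction.

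\subsection{Probability lemmas}\label{sec:prob}

We use Bernstein's inequality in the following form \citep[Section~2.8]{Ver}. There is an absolute
constant $c>0$ such that, if $E\exp(|Y|/K)\le2$, then for all $t>0$,
\[
P\{|(\tilde E-E)Y|>t\}\le2\exp[-cn\{(t/K)^2\wedge(t/K)\}].
\]
We also use the weak law of large numbers: $(\tilde E-E)Y=o_p(1)$ if $Y$ is integrable uniformly
in $n$.

\begin{lem}\label{lem:bern}
Let $W$ be sub-exponential and $\|\xi\|_\infty\le C_0$. There is a constant $B>0$ such that, for any
$r\in[r_0,1]$, with probability at least $1-\me^{-nr^2}$ we have $|(\tilde E-E)W|\le B$ and
\begin{equation}
|(\tilde E-E)\{W(v^\T\xi)^k\}|\le Br\|v\|_1\qquad\text{for $k=1,2$ and all $\|v\|_1\le1$}.
\label{eq:bern}
\end{equation}
\end{lem}

\begin{proof}
Put $\xi_0=1$. There are at most $3p^2$ variables $W\xi_i\xi_j$ with $0\le i\le j\le p$, and they
are sub-exponential with a common constant $K$. Take $B=K\{1\vee(3/c)\}$. Since $r\le1$, each of
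their sample averages is within $Br$ of its mean, except with probability $2\me^{-3nr^2}$. Since
$\me^{-nr^2}\le1/(\me p)$, the total exceptional probability is at most
$6p^2\me^{-3nr^2}\le\me^{-nr^2}$. On the remaining event, expanding $(v^\T\xi)^k$ bounds the left
side of (\ref{eq:bern}) by $Br\|v\|_1^k\le Br\|v\|_1$.
\end{proof}

The second lemma is the classical uniform law in one dimension. We include the proof because the law
of $U$ may vary with $n$.

\begin{lem}\label{lem:ulln}
Under Assumption~\ref{ass:theta}(ii) and (C1), compactness of $\Theta$ implies (\ref{eq:ulln}).
\end{lem}

\begin{proof}
Write $\tau(\theta)=\tau(\theta,\bar\alpha_2,\bar\gamma_2)$ and
$\omega(\theta_0,\delta)=\sup_{|\theta-\theta_0|<\delta}|\tau(\theta)-\tau(\theta_0)|$. By
continuity and uniform integrability, $E\omega(\theta_0,\delta_n)\to0$ whenever $\delta_n\to0$.
Hence, given $\zeta>0$, each $\theta_0$ has a radius $\delta$ with
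$\limsup_nE\omega(\theta_0,\delta)\le\zeta$. Finitely many of these intervals cover $\Theta$. On
each of them,
\[
|(\tilde E-E)\tau(\theta)|\le|(\tilde E-E)\tau(\theta_0)|+(\tilde E+E)\,\omega(\theta_0,\delta)
\le2\zeta+o_p(1).\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lasso} and Corollary~\ref{cor:rate}}

\begin{proof}[Proof of Theorem~\ref{thm:lasso}]
Put $\beta=\kappa c_2/(2C_1)$ and $W=\kappa w-\beta T$. By Assumption~\ref{ass:gamma}(i), $W$ is
sub-exponential and $E(W|X)\ge\kappa E(w|X)/2$. We work on the event where Lemma~\ref{lem:bern}
holds for $\varepsilon$, $W$ and $T$, with a common constant $B$. This event does not involve
$(\theta,\alpha)$, and the rest of the proof is deterministic. Let $A\ge3B(\mu+1)/(\mu-1)$.

Given $(\theta,\alpha)$ and $\hat\gamma$, shrink the error into the unit ball by setting
\[
v=\frac{\hat\gamma-\bar\gamma_2}{1\vee\|\hat\gamma-\bar\gamma_2\|_1}.
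\]
Write $z=v^\T\xi$, $q=E(wz^2)$, $a=(\alpha-\bar\alpha_1)^\T\xi$ and $d=\theta-\theta^*$. We bound
the directional derivative
\[
G=\tilde E\{z\,\tau_g(\theta,\alpha,\bar\gamma_2+v)\}
\]
from both sides.

{\it Lower bound.} For each observation,
\begin{align}
z\,\tau_g(\theta,\alpha,\bar\gamma_2+v)
&\ge z\,\tau_g(\theta,\alpha,\bar\gamma_2)+\kappa wz^2\nonumber\\
&\ge\varepsilon z-T|z|(d^2+a^2)^{1/2}+\kappa wz^2\nonumber\\
&\ge\varepsilon z+Wz^2-T(d^2+a^2)/(4\beta).\label{eq:point}
\end{align}
The first line uses Assumption~\ref{ass:gamma}(iii), the second the mean value theorem in
$\mathcal N_1$, and the third the inequality $xy\le\beta x^2+y^2/(4\beta)$. We have
$E(\varepsilon z)=0$ by (\ref{eq:target}). Conditioning on $X$ gives $E(Wz^2)\ge\kappa q/2$,
$E(T)\le C_1$ and $E(Ta^2)\le C_1E(a^2)$. Averaging (\ref{eq:point}) and applying
Lemma~\ref{lem:bern} to each term, we obtain
\begin{equation}
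G\ge\frac{\kappa q}{2}-2Br\|v\|_1-\frac{C_1+B}{4\beta}\{d^2+\rho(\alpha-\bar\alpha_1)\}.
\label{eq:lower}
\end{equation}

{\it Upper bound.} The optimality condition for $\hat\gamma$ is
$\tilde E\{\xi\tau_g(\theta,\alpha,\hat\gamma)\}=-Aru$, where $\|u\|_\infty\le1$ and
$u_j\hat\gamma_j=|\hat\gamma_j|$ for all $j$. For $j\notin S$, $v_j$ is a positive multiple of
$\hat\gamma_j$, so $u_jv_j=|v_j|$. Because $\tau_{gf}\ge0$, the function
$t\mapsto z\tau_g(\theta,\alpha,\bar\gamma_2+tv)$ is nondecreasing, and $\hat\gamma$ corresponds to
some $t\ge1$. Therefore
\[
G\le-Ar\,u^\T v\le Ar(2\|v_S\|_1-\|v\|_1).
\]
Next, $\|v_S\|_1\le(|S|q)^{1/2}/\nu+\|v\|_1/(1+\mu)$: the first term suffices if $v$ lies in the
cone of Assumption~\ref{ass:gamma}(ii), and the second suffices if it does not. By the choice of
$A$,
\begin{equation}
G\le\frac{2Ar(|S|q)^{1/2}}{\nu}-3Br\|v\|_1
\le\frac{\kappa q}{4}+\frac{4A^2}{\kappa\nu^2}|S|r^2-3Br\|v\|_1.\label{eq:upper}
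\end{equation}

Comparing (\ref{eq:lower}) with (\ref{eq:upper}) gives
\begin{equation}
\frac{\kappa q}{4}+Br\|v\|_1\le\frac{4A^2}{\kappa\nu^2}|S|r^2
+\frac{C_1+B}{4\beta}\{d^2+\rho(\alpha-\bar\alpha_1)\}.\label{eq:both}
\end{equation}
Since $q\ge c_2E(z^2)$, the left side is at least $c_*\rho(v)$, where $c_*=(\kappa c_2/4)\wedge B$.
Finally, either $v=\hat\gamma-\bar\gamma_2$, or $\|v\|_1=1$ and so $\rho(v)\ge r$. This proves
(\ref{eq:lasso}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate} when $p\to\infty$]
Take $r=r_0$, so that $\me^{-nr^2}=1/(\me p)\to0$. By Assumption~\ref{ass:basic}(ii) and $sr=o(1)$,
we have $(\hat\theta_1,\hat\alpha_1)\in\mathcal N_1$ with probability tending to one.
Lemma~\ref{lem:bern} with $W=1$ then gives $\rho(\hat\alpha_1-\bar\alpha_1)=O_p(sr^2)$. Thus the
right side of (\ref{eq:lasso}) at $(\hat\theta_1,\hat\alpha_1)$ is $O_p(sr^2)=o_p(r)$, and hence
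$\rho(\hat\gamma_2-\bar\gamma_2)=O_p(sr^2)$. In particular,
$\|\hat\gamma_2-\bar\gamma_2\|_1=o_p(1)$. Theorem~\ref{thm:lasso} with the models interchanged now
applies at $(\hat\theta_1,\hat\gamma_2)$, and gives $\rho(\hat\alpha_2-\bar\alpha_2)=O_p(sr^2)$ in
the same way.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:theta} and Proposition~\ref{pro:main}}\label{sec:theta}

\begin{proof}[Proof of Theorem~\ref{thm:theta} when $p\to\infty$]
Put $\Psi(\theta)=\tilde E\tau(\theta,\hat\alpha_2,\hat\gamma_2)$,
$a=(\hat\alpha_2-\bar\alpha_2)^\T\xi$ and $z=(\hat\gamma_2-\bar\gamma_2)^\T\xi$. By
Corollary~\ref{cor:rate},
\[
\Delta:=\|\hat\alpha_2-\bar\alpha_2\|_1\vee\|\hat\gamma_2-\bar\gamma_2\|_1=O_p(sr_0)=o_p(1),
\]
so we may assume that $\Delta\le c_3\wedge1$. By Taylor's theorem,
\[
|\Psi(\theta^*)-\tilde E(\bar\tau)|\le
|\tilde E(\bar\tau_ga)|+|\tilde E(\bar\tau_fz)|+\tilde E(T'a^2)+\tilde E(T'z^2).
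\]
With $E$ in place of $\tilde E$, the first two terms vanish by Proposition~\ref{pro:cal}, and the
last two sum to at most $C_3E(a^2+z^2)$. By Lemma~\ref{lem:bern}, the right side is therefore at
most a constant times $\rho(\hat\alpha_2-\bar\alpha_2)+\rho(\hat\gamma_2-\bar\gamma_2)$, with
probability tending to one. Hence
\begin{equation}
\Psi(\theta^*)=\tilde E(\bar\tau)+O_p(sr_0^2).\label{eq:score}
\end{equation}

What remains is a scalar estimating equation. The mean value theorem and (\ref{eq:ulln}) give
\[
\sup_{\theta\in\Theta}|\Psi(\theta)-m(\theta)|\le C_0\Delta\,\tilde E(F)+o_p(1)=o_p(1).
\]
Thus $m(\hat\theta_2)=o_p(1)$, and $\hat\theta_2$ is consistent by Assumption~\ref{ass:theta}(i).
Choose nonrandom $\delta_n\to0$ such that $|\hat\theta_2-\theta^*|\vee\Delta\le\delta_n$ with
probability tending to one.

Let $h$ be $\tau_\theta$ or $\tau^2$. Then $\omega_h(\theta^*,\delta_n)=o_p(1)$ by (C1), because
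$\omega_{\tau^2}\le\omega_\tau(2|\bar\tau|+\omega_\tau)$. This variable is also uniformly integrable
by Assumption~\ref{ass:theta}(ii), so its mean tends to zero. By Markov's inequality and the weak
law, with probability tending to one,
\begin{equation}
\sup_{|\theta-\theta^*|\le\delta_n}|\tilde Eh(\theta,\hat\alpha_2,\hat\gamma_2)-E(\bar h)|
\le\tilde E\omega_h(\theta^*,\delta_n)+|(\tilde E-E)\bar h|=o_p(1).\label{eq:local}
\end{equation}
Since $E(\bar\tau)=0$, taking $\theta=\hat\theta_2$ gives $\hat V-V=o_p(1)$. The mean value theorem
and (\ref{eq:local}) also give
\[
0=\Psi(\hat\theta_2)=\Psi(\theta^*)+\{H+o_p(1)\}(\hat\theta_2-\theta^*).
\]
Substituting (\ref{eq:score}) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:main}]
The sparsity condition says that $sr_0^2=o(n^{-1/2})$. It implies $sr_0=o(1)$, because
$r_0\ge n^{-1/2}$. As $\tilde E(\bar\tau)=O_p(n^{-1/2})$, Theorem~\ref{thm:theta} yields
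(\ref{eq:main}) and (ii). Uniform integrability of $\bar\tau^2$ implies Lindeberg's condition for
$n^{1/2}\tilde E(\bar\tau)$. The central limit theorem and Slutsky's lemma then give (i) and (iii).
\end{proof}

\subsection{Bounded dimension}\label{sec:fixed}

If $p$ stays bounded, the exceptional probability $1/(\me p)$ does not vanish. The same is true of
the bounds in GT when the tuning parameters are fixed multiples of $r_0$. For completeness we cover
this case too. Only Corollary~\ref{cor:rate} and (\ref{eq:score}) used $p\to\infty$. Both are $O_p$
statements, so by passing to subsequences it suffices to prove them for fixed $p$. Let $r=r_0$.

Let $e_1,\ldots,e_p$ be orthonormal eigenvectors of $E(\xi\xi^\T)$, with eigenvalues
$\sigma_1^2,\ldots,\sigma_p^2$, and let $W$ be sub-exponential. Since $e_j^\T\xi$ is bounded, the
Cauchy--Schwarz inequality gives $E\{W^2(e_j^\T\xi)^2\}=O(\sigma_j)$. Hence
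$(\tilde E-E)(We_j^\T\xi)=O_p(r\sigma_j^{1/2})$. Moreover,
\[
\sigma_j^{1/2}|e_j^\T v|=(\sigma_j|e_j^\T v|)^{1/2}\,|e_j^\T v|^{1/2}
\le\rho(v)^{1/4}\{\rho(v)/r\}^{1/2}.
\]
Expanding $v$ in this basis, we find $R=O_p(1)$, not depending on $v$, such that for $k=1$, all
$\|v\|_1\le1$ and any $\zeta>0$,
\begin{equation}
|(\tilde E-E)\{W(v^\T\xi)^k\}|\le Rr^{1/2}\rho(v)^{3/4}\le\zeta\rho(v)+\zeta^{-3}R^4r^2.
\label{eq:fixed}
\end{equation}
Applying the case $k=1$ to $W\xi_1,\ldots,W\xi_p$ gives the case $k=2$.

Now use (\ref{eq:fixed}) with $\zeta=c_*/4$ in place of (\ref{eq:bern}), and the weak law for
$\tilde E(T)$. Inequality (\ref{eq:both}) then holds with $c_*\rho(v)/2+O_p(r^2)$ added to its right
side, and the first of these terms is absorbed by the left side. Every other use of (\ref{eq:bern})
only bounds a sampling error by a multiple of $\rho$. The additional $O_p(r^2)$ terms are harmless
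because $s\ge1$. This proves Corollary~\ref{cor:rate} and (\ref{eq:score}), and hence
Theorem~\ref{thm:theta} and Proposition~\ref{pro:main}, for every sequence of dimensions.
\hfill$\Box$

\end{document}
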